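# Tight Bounds for Branch-and-Bound Search with Noisy Selection and Pruning Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned branch-and-bound search is guided by a node selection policy and a node pruning policy, both of which make mistakes. He, Daumé and Eisner bound the expected number of branches of such a search by $O(D^2)$, where $D$ is the depth of the optimal solution. Their bound needs a pruning policy that rejects more than half of the non-optimal nodes, and their search can discard the optimum. We analyze a search that uses the same two policies to *weight* nodes, and that always reaches the optimum. If its ranking error along its own run is at most $\epsilon<1/2$, it does so in $O(D/(1-2\epsilon)^2)$ expected branches, with no pruning policy and no independence assumption. In a model with independent, permanent errors, we determine the minimax number of non-optimal branches for large $D$, up to factors that depend only on the pruning error rates. With an uninformative pruning policy, this number is $\Theta(\epsilon D/(1-2\epsilon)^2)$. As the pruning policy improves, the dependence on $\epsilon$ passes through five regimes.

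## 1 Introduction

Branch-and-bound (B&B) solves an optimization problem by growing a tree of subproblems. An oracle that knows an optimal solution at depth $D$ reaches it in $D$ branches. A policy trained to imitate that oracle sometimes disagrees with it, and a basic question is how many extra branches these disagreements must cost.

He, Daumé and Eisner [1] consider a selection policy that ranks a non-optimal node above an optimal one with probability $\epsilon$. Their pruning policy expands a non-optimal node with probability $\epsilon_1$ and prunes an optimal node with probability $\epsilon_2$. For rates at most $1/2$, their Theorem 1 bounds the expected number of branches by

$$\Big(\sigma\sum_{d=0}^{D}(1-\epsilon_2)^d+(1-\epsilon_2)^{D+1}\frac{(1-\epsilon)\epsilon_1}{1-2\epsilon_1}+1\Big)D,\qquad \sigma=\Big(\frac{1-\epsilon_2}{1-2\epsilon\epsilon_1}+\frac{\epsilon_2}{1-2\epsilon_1}\Big)\epsilon\epsilon_1 .$$

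This bound diverges as $\epsilon_1\to1/2$. When $\epsilon_2=0$ and $\epsilon\epsilon_1>0$, it is quadratic in $D$. When $\epsilon_2>0$ and errors are independent, the search finds the optimum with probability only $(1-\epsilon_2)^D$.

We remove these three limitations by changing how the search acts on the policies' answers.

- **Linear cost without losing the optimum.** Any ranking error $\epsilon<1/2$, measured along the new search's own run, gives at most $D+D/(1-h(\epsilon))$ expected branches, where $h$ is the binary entropy. Errors may be dependent, and no pruning policy is needed.

- **The exact order of the overhead.** Suppose errors are independent and permanent, with $\epsilon_1,\epsilon_2>0$ and $\epsilon_1+\epsilon_2\le1$. For large $D$, the minimax cost is $D+\Theta(\epsilon\,G(K)\,D)$, where $K=(1-2\epsilon)^{-2}$ and the constants depend only on $\epsilon_1,\epsilon_2$. The factor $G(K)$ is of order $1$, $\log K$, $K^{1-\rho}$, $K/\log K$ or $K$, with explicit boundaries and an explicit exponent $\rho$.

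- **A stopping rule.** In the same model, a search halted after $O(KD)$ branches has found the optimum except with probability $e^{-D/2}$.

As in [1], the goal is to find the optimum without certifying it, and the cost is the number of branches.

## 2 The Branch-and-Bound Framework: Search with Imperfect Policies

An instance is a finite rooted tree whose internal nodes have two children, together with an optimal leaf $v_D$ at depth $D$. The nodes $v_0,\dots,v_D$ on the path to this leaf are *optimal*.

The search keeps a queue, which initially holds the root. In one *step*, or branch, it removes a node from the queue, adds its two children, and discards fathomed nodes. Leaves are always fathomed. Other non-optimal nodes may be fathomed by any rule that depends on the instance and the nodes branched so far. Optimal internal nodes are never fathomed, so the queue holds exactly one optimal node until $v_D$ is created.

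Let $T$ be the number of steps until $v_D$ is created. A step is *right* if it branches an optimal node and *wrong* otherwise. The number of wrong steps is $N=T-D$.

**Policies.** The selection policy compares two nodes. We write $A(v,u)=-A(u,v)=1$ if it prefers $v$ to $u$. The pruning policy gives each node a label $y(v)\in\{\textit{expand},\textit{prune}\}$. New children may be labeled and compared, with each other and with the queue, before fathoming is applied.

**The independent-error model.** The analysis in [1] treats errors as independent and leaves the order among non-optimal nodes unspecified. We formalize this as follows.

1. Each node receives one permanent label. Its law is $P$ for an optimal node and $Q$ otherwise, where $P(\textit{prune})=\epsilon_2$ and $Q(\textit{expand})=\epsilon_1$.
2. Each pair of an optimal and a non-optimal node has one permanent comparison, which is erroneous with probability $\epsilon$. All labels and error indicators are independent.
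3. The comparison of two non-optimal nodes is fixed when the later one is created. It is an arbitrary function of the instance, the sequence of nodes branched so far, and an independent random seed.

Thus repeating a question gains nothing. Comparisons need not be transitive. Those in item 3 may be adversarial, but they can depend on the errors only through the search's past actions.

Let $V_D$ be the infimum over searches of the worst-case value of $\mathbb E T$. The worst case is over instances with the optimum at depth $D$, fathoming rules, and rules in item 3. A search may be randomized and may know $D$ and the error rates. It learns about the instance only through labels, comparisons and fathoming.

**The original search.** In this model, the search of [1] branches a node only if that node and all its ancestors are labeled *expand*. For $\epsilon_1<1/2$, a non-optimal child therefore causes at most $\sum_{k\ge0}2^k\epsilon_1^{k+1}$ expected branches. The expected total is at most
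$$\frac{1-\epsilon_1}{1-2\epsilon_1}\sum_{d=1}^D(1-\epsilon_2)^d .$$
This removes the quadratic term. The success probability, however, is $(1-\epsilon_2)^D$ for every selection policy, so improving it requires a different search.

## 3 Weighted Control Policies for Branch-and-Bound

Our search treats each answer as evidence and keeps a positive weight on every node in the queue. Its parameters are a rate $\eta\in(0,1)$ and a positive function $\ell$ on labels.

> **Algorithm 1** Weighted search $(\eta,\ell)$
>
> Give the root weight 1. While the queue is nonempty:
>
> 1. Draw a *pivot* $u$ from the queue with probability proportional to its weight $w_u$.
> 2. For every other node $v$ in the queue, set $w_v\leftarrow w_v(1+\eta A(v,u))$.
> 3. Branch $u$, give each child $c$ the weight $w_u\ell(y(c))$, and discard fathomed nodes.

The choice $\ell\equiv1/2$ ignores the pruning policy.

The node being branched also serves as the reference for all comparisons, which has two consequences. First, every wrong step compares the optimal node with a non-optimal one, and the pair is new because pivots leave the queue. Second, comparisons among non-optimal nodes cannot raise their total weight on average, whatever the answers are.

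## 4 Analysis

Put $\beta=1-2\epsilon$ and $K=\beta^{-2}$. To measure the quality of the pruning policy, define
$$Z(y)=\ln\frac{P(y)}{2Q(y)},\qquad \mu=\mathbb E_P Z .$$
The function $t\mapsto\mathbb E_Pe^{-tZ}$ is strictly convex. It has value 1 and slope $-\mu$ at $t=0$, and value 2 at $t=1$. So if $\mu>0$, there is a unique $\lambda\in(0,1)$ with $\mathbb E_Pe^{-\lambda Z}=1$. In that case set $\rho=\lambda/(1-\lambda)$. Define

$$G(K)=\begin{cases}1&\mu>0,\ \rho>1,\\ \ln(2K)&\mu>0,\ \rho=1,\\ K^{1-\rho}&\mu>0,\ \rho<1,\\ K/\ln(2K)&\mu=0,\\ K&\mu<0.\end{cases}$$

**Theorem 1.** *Consider the independent-error model with $\epsilon_1,\epsilon_2>0$ and $\epsilon_1+\epsilon_2\le1$. There are $c,C>0$, depending only on $\epsilon_1,\epsilon_2$, such that for every $\epsilon\in(0,1/2)$,*
$$D+c\,\epsilon\,G(K)\,D\ \le\ V_D\ \le\ D+C\,\epsilon\,G(K)\,D .$$
*The upper bound holds for all $D$. The lower bound holds for all $D\ge D_0(\epsilon,\epsilon_1,\epsilon_2)$.*

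For example, let $\epsilon_1=\epsilon_2=p$. Then $G=1$ for $p<(2-\sqrt2)/4\approx0.146$. Between that value and $p\approx0.223$, $G$ is a fractional power of $K$, and beyond it $G=K$. At $p=1/2$ the labels carry no information, and $V_D=D+\Theta(\epsilon D/(1-2\epsilon)^2)$ with absolute constants.

The next result drops independence. It applies to any selection policy, including the state-dependent linear scores of [1]. Its error rate is measured on the pairs that Algorithm 1 itself encounters.

**Theorem 2.** *Let $\epsilon\in(0,1/2)$, and run Algorithm 1 with $\eta=\beta$ and $\ell\equiv1/2$. The comparisons in each step may be arbitrary, provided they are fixed before that step's pivot is drawn. Let $N_{\rm err}$ count the wrong steps in which the pivot is preferred to the optimal node. If $\mathbb EN_{\rm err}\le\epsilon\,\mathbb EN$, then*
$$\mathbb ET\le D+\frac{D}{1-h(\epsilon)}\le D+(2\ln2)KD .$$
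*The hypotheses hold in the independent-error model.*

**Proposition 3.** *In the independent-error model with $\epsilon\in(0,1/2)$, Algorithm 1 with $\eta=\beta/2$ and $\ell\equiv1/2$ satisfies $\Pr(N\ge n)\le2^{D/2}e^{-n/(8K)}$ for all integers $n\ge1$. In particular, if it is halted after $D+\lceil8KD\rceil$ steps, it has found the optimum with probability at least $1-e^{-D/2}$.*

Below, $c$ and $C$ denote positive constants that depend at most on $\epsilon_1,\epsilon_2$ and may change from line to line. We write $w^*$ for the weight of the deepest optimal node created so far. The total weight $W$ includes $w^*$ even after the last step. Since the tree is finite, $T$ is bounded.

### 4.1 Selection alone

**Lemma 1.** *Fix the comparisons and a nonempty subset $U$ of the queue before the pivot is drawn. Given that the pivot lies in $U$, line 2 of Algorithm 1 preserves the total weight of $U$ in expectation.*

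*Proof.* The expected change is a multiple of $\sum_{u\ne v\in U}w_uw_vA(v,u)$, which vanishes by antisymmetry. ∎

In the independent-error model, let the *history* consist of the seed, the past pivots, and the labels and comparisons read so far. It determines the weights and all comparisons between non-optimal nodes in the queue. Unread labels and error indicators are independent of it.

Algorithm 1 reads each pair at most once. Given the history and the pivot, a wrong step therefore multiplies $w^*$ by $1+\eta a$, where $a\in\{\pm1\}$ is a fresh variable with mean $\beta$. Put $J=4K$. For $\eta=\beta/2$,
$$\mathbb E\frac1{1+\eta a}=\frac{1-\beta^2/2}{1-\beta^2/4}\le1-\frac1J. \tag{1}$$

*Proof of Theorem 2.* Apply Lemma 1 to the whole queue. Branching preserves weight and fathoming only removes it, so $W$ is a supermartingale starting at 1. At time $T$,
$$w^*=2^{-D}\,(2-2\epsilon)^{N-N_{\rm err}}\,(2\epsilon)^{N_{\rm err}}\le W .$$
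Jensen's inequality gives $\mathbb E\log_2w^*\le0$. Hence
$$D\ \ge\ \mathbb EN\log_2(2-2\epsilon)-\mathbb EN_{\rm err}\log_2\frac{1-\epsilon}{\epsilon}\ \ge\ (1-h(\epsilon))\,\mathbb EN .$$
Pinsker's inequality gives $1-h(\epsilon)\ge\beta^2/(2\ln2)$. In the independent-error model each wrong step reads a fresh indicator, so $\mathbb EN_{\rm err}=\epsilon\,\mathbb EN$. ∎

*Proof of Proposition 3.* Stop after the $n$-th wrong step or at time $T$, whichever comes first. As above, $\mathbb Ew^*\le1$ at this time. Applying (1) to successive wrong steps gives $\mathbb E[\mathbf 1_{N\ge n}/w^*]\le2^D(1-1/J)^n$. By Cauchy–Schwarz, $\Pr(N\ge n)^2\le2^De^{-n/J}$. ∎

### 4.2 The upper bound in Theorem 1

For $\mu\ge0$ we use the labels through
$$\ell(y)=e^{(1-\lambda)Z(y)},$$
taking $\lambda=0$ if $\mu=0$. Then $\mathbb E_Q\ell=\frac12\mathbb E_Pe^{-\lambda Z}=\frac12$. Let $\xi=1/\ell(y)$ with $y\sim P$. This variable takes two distinct positive values. It satisfies $\mathbb E\xi^\rho=1$ if $\mu>0$, and $\mathbb E\ln\xi=0$ if $\mu=0$.

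**Lemma 2.** *Let $\Phi$ be increasing and concave on $[0,\infty)$ and differentiable on $(0,\infty)$, with $\Phi(0)=0$. Suppose that for all $r\ge0$,*
$$r-\frac{r^2\Phi'(r)}J+\mathbb E\,\Phi\big(\xi(r+\tfrac12)\big)-\Phi(r)\le g, \tag{2}$$
*where the second term is 0 at $r=0$. Then, in the independent-error model, Algorithm 1 with $\eta=\beta/2$ and the above $\ell$ has $\mathbb EN\le gD$.*

**Lemma 3.** *There are absolute constants $\epsilon_0,C_0>0$ such that, in the independent-error model with $\epsilon\le\epsilon_0$, a variant of Algorithm 1 that ignores labels has $\mathbb EN\le C_0\epsilon D$.*

Both lemmas are proved in Appendix A. Since $G$ is bounded away from zero, Lemma 3 settles the case $\epsilon\le\epsilon_0$. For larger $\epsilon$ it suffices to show $\mathbb EN\le CG(K)D$. Theorem 2 does this when $\mu<0$. In each remaining case we give a function $\Phi$ satisfying (2) with $g\le CG(K)$.

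**Case $\mu>0$, $\rho>1$.** Here $m=\mathbb E\xi<(\mathbb E\xi^\rho)^{1/\rho}=1$. The function $\Phi(r)=r/(1-m)$ satisfies (2) with $g=m/(2-2m)$.

**Case $\mu>0$, $\rho\le1$.** Define $f$ by
$$f(0)=0,\qquad f'(s)=1+\int_s^\infty t^{1/\rho-2}e^{-t}\,dt .$$
Then $f'\ge1$ and $f''(s)=-s^{1/\rho-2}e^{-s}$. By Jensen's inequality, $\mathbb Ef(\xi^\rho s)\le f(s)$ for all $s\ge0$.

For $0<s\le1$, we have $-f''\ge cs^{1/\rho-2}$ between $s$ and $\xi^\rho s$. Since $\xi^\rho$ has mean 1 and positive variance, Taylor's theorem gives
$$\mathbb Ef(\xi^\rho s)-f(s)\le-c_1s^{1/\rho}\qquad(0\le s\le1)$$
for a constant $c_1>0$.

Take $\Phi(r)=MJf((r/J)^\rho)$ with $M=\max(1/c_1,1/\rho)$. This function is increasing and concave, and it has two further properties.

- For $r\le J$, we have $\mathbb E\Phi(\xi r)-\Phi(r)\le-c_1Mr\le-r$.
- For $r>J$, we have $\mathbb E\Phi(\xi r)\le\Phi(r)$ and $r^2\Phi'(r)/J\ge M\rho\,r(r/J)^\rho\ge r$.

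A concave function vanishing at 0 is subadditive, so (2) holds with $g=\mathbb E\Phi(\xi/2)$. If $\rho<1$, then $f'$ is bounded and $g\le CJ^{1-\rho}$. If $\rho=1$, then $f(s)\le Cs\,(1+\max(0,\ln(1/s)))$ and $g\le C\ln J$.

**Case $\mu=0$.** Take the increasing concave function
$$\Phi(r)=\frac{2J}{\ln J}\big(\ln^2(e+r)-1\big).$$
We have $1\le\ln(e+\xi(r+\frac12))\le\ln(e+r)+\ln\xi+C/(e+r)$. Squaring and using $\mathbb E\ln\xi=0$ gives
$$\mathbb E\Phi(\xi(r+\tfrac12))-\Phi(r)\le CJ/\ln J .$$
For $r\ge\max(e,\sqrt J)$,
$$\frac{r^2\Phi'(r)}J=4r\cdot\frac{\ln(e+r)}{\ln J}\cdot\frac r{e+r}\ge r .$$
All smaller $r$ are at most $CJ/\ln J$. Hence (2) holds with $g=CJ/\ln J$, which completes the upper bound. ∎

**The case $\epsilon_2=0$.** Suppose $\epsilon_2=0$ and $0<\epsilon_1<1/2$, where the bound of [1] is quadratic. Let the search change each *expand* label to *prune* independently with a small fixed probability. As this probability tends to zero, $\mathbb E_Pe^{-Z/2}\to\sqrt{2\epsilon_1}<1$. The modified labels therefore have $\mu>0$ and $\rho>1$, and Theorem 1 gives $D+O(\epsilon D)$ expected branches.

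### 4.3 The lower bound in Theorem 1

**The hard instance.** Take the complete binary tree of depth $D$, with a uniformly random optimal leaf. Only leaves are fathomed. Of two non-optimal nodes, the newer one wins with probability $1-\epsilon$, and non-optimal siblings are compared by a fair coin. All these choices are independent. Thus a new child beats an older non-optimal node with probability $1-\epsilon$ whether or not the child is optimal. We let the search see every label and comparison as soon as it exists.

**One step per level.** Fix $1\le d<D$, and consider the step immediately after $v_d$ is created. Given $v_{d-1}$ and everything observed before it was branched, each of its children is equally likely to be optimal. Their comparisons with older nodes do not distinguish them.

The two children have equal labels with probability $p_0=\epsilon_1(1-\epsilon_2)+\epsilon_2(1-\epsilon_1)>0$. In that event their posterior probabilities are $1-\epsilon$ and $\epsilon$, so the next step is wrong with probability at least $\epsilon$. Therefore
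$$V_D\ge D+p_0\,\epsilon\,(D-1). \tag{3}$$

**Runs of misleading labels.** The larger costs come from stretches of the optimal path whose labels look bad. Let $S_k$ be a random walk from 0 with increments $Z(y)$, $y\sim P$. For $x>0$ put
$$\tau_x=\min\{k\ge1:S_k\notin(-x,0]\},\qquad q(x)=\Pr(S_{\tau_x}\le-x).$$
Since $Z(\textit{prune})\le-\ln2$ and $\epsilon_2>0$, we have $\mathbb E\tau_x<\infty$.

**Lemma 4.** *Let $1/4\le\epsilon<1/2$ and $b>0$. For any finite set $I$ of nonnegative integers and any numbers $x_n\in(0,b]$,*
$$\liminf_{D\to\infty}\frac{V_D}D\ \ge\ \frac1{2\,\mathbb E\tau_b}\sum_{n\in I}\Big(\tfrac34q(x_n)-8n\,e^{11n/K-x_n}\Big).$$

**Lemma 5.** *For all $x\ge1+\max_y|Z(y)|$:*

- *if $\mu>0$, then $q(x)\ge ce^{-\lambda x}$ and $\mathbb E\tau_x\le C$;*
- *if $\mu=0$, then $q(x)\ge c/x$ and $\mathbb E\tau_x\le Cx^2q(x)$;*
- *if $\mu<0$, then $q(x)\ge c/x$ and $\mathbb E\tau_x\le Cx\,q(x)$.*

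Both lemmas are proved in Appendix B. We apply them for large $K$.

If $\mu>0$, take $I=\{1,\dots,\lfloor K\rfloor\}$ and
$$x_n=\frac{\ln(C_1n)}{1-\lambda},\qquad b=\frac{\ln(C_1K)}{1-\lambda}.$$
For a large enough constant $C_1$,
$$8ne^{11n/K-x_n}\le(8e^{11}/C_1)\,e^{-\lambda x_n}\le q(x_n)/4 .$$
The $n$-th summand in Lemma 4 is then at least $cn^{-\rho}$, and $\sum_{n\le K}n^{-\rho}\ge cG(K)$.

If $\mu\le0$, take $x_n=b=4\ln K$ and $I=\{0,\dots,\lfloor Kb/22\rfloor\}$. For large $K$,
$$8ne^{11n/K-b}\le b/K\le q(b)/4 .$$
The bound in Lemma 4 is then at least $cKb\,q(b)/\mathbb E\tau_b$. This is at least $cK/b$ if $\mu=0$, and at least $cK$ if $\mu<0$.

In all cases, $\liminf_DV_D/D\ge cG(K)$ for large $K$. In four of the five regimes $G(K)\to\infty$. There is then a constant $K_1$ such that $V_D-D\ge cG(K)D$ for $K\ge K_1$ and all large $D$. If $K\le K_1$, or in the regime $G\equiv1$, the factor $G(K)$ is bounded and (3) suffices. This proves Theorem 1. ∎

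## 5 Related Work

The problem and its three error rates are due to He, Daumé and Eisner [1]. The closest later guarantee that we know for learned node selection is that of Song et al. [2]. They obtain $D/(1-2\epsilon)$ expected actions by modeling advances and backtracks as a biased random walk, which keeps its favorable drift after a mistake. Our model supplies no such drift, and Theorem 1 shows that their dependence on $\epsilon$ is unattainable in it with uninformative labels. Labassi et al. [3] learn pairwise node comparators and evaluate them empirically. Other theory for learned B&B concerns generalization [4, 5] and the sensitivity of tree size to errors in local scores [6].

Noisy search is well understood when a question can be repeated with fresh noise [7, 8, 9]. Multiplicative reweighting and the constant $1/(1-h(\epsilon))$ come from that literature [8, 9]. Boczkowski et al. [10] study permanently noisy pointers toward a target. On trees of degree $\Delta$, they find a noise threshold of order $1/\sqrt\Delta$ above which expected search costs become exponential. With pairwise comparisons, the cost here stays linear for every $\epsilon<1/2$. The cancellation in Lemma 1 is the standard fact that a strategy in a symmetric zero-sum game has payoff zero against itself. Multiplicative weights for games [11] and the game view of dueling bandits [12] are its natural context.

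The exponent $\rho$ is the analogue of the Pareto exponent of sequential decoding [13, 14, 15]. The boundaries $\mu=0$ and $\rho=1$ correspond to capacity and the cutoff rate, and linear cost for $\rho>1$ is the classical behavior below the cutoff rate. Forcing computation through a burst of bad observations is the idea of Jacobs and Berlekamp [14]. Our contribution is to show that comparisons with the pivot control the cost of these bursts, and that no other use of the comparisons improves the order of the worst-case cost.

## 6 Conclusion

A selection policy with any fixed advantage over chance along the search's own run suffices to reach the optimum in linearly many expected branches. Under independent, permanent errors, we determined the order of the best overhead at large depth, and hence how much a pruning policy of given quality can save.

Two questions remain open. Algorithm 1 compares each pivot with the whole queue, so it may use quadratically many comparisons, and we do not know how far this can be reduced. Our lower bound uses a policy that depends on the order in which nodes are created, as policies in [1] may. State-independent policies might allow a smaller overhead.

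## Appendix A: Proofs of Lemmas 2 and 3

Let $X$ be the total weight of the non-optimal nodes in the queue, and let $R=X/w^*$. Initially $R=0$. A superscript $+$ denotes a value after the next step. One-step expectations are conditional on the history.

**Proof of Lemma 2.** The step is wrong with probability $R/(1+R)$.

Given a wrong step, Lemma 1 applied to the non-optimal nodes, together with $\mathbb E_Q\ell=1/2$, gives $\mathbb EX^+\le X$. The factor applied to $w^*$ is independent of $X^+$, so (1) gives $\mathbb ER^+\le(1-1/J)R$. By concavity,
$$\mathbb E\Phi(R^+)\le\Phi(R)-R\,\Phi'(R)/J .$$

Given a right step, each old non-optimal weight is multiplied by a factor of mean $1-\eta\beta\le1$. The new non-optimal child has mean weight $w^*/2$. The optimal child has weight $w^*/\xi$, with $\xi$ independent of these quantities. Jensen's inequality, conditional on $\xi$, gives
$$\mathbb E\Phi(R^+)\le\mathbb E\Phi(\xi(R+\tfrac12)).$$

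Now consider the process
$$\Phi(R)+\#\{\text{wrong steps}\}-g\cdot\#\{\text{right steps}\}.$$
Its expected increment is at most
$$\frac{R\,(1-R\Phi'(R)/J)+\mathbb E\Phi(\xi(R+\frac12))-\Phi(R)-g}{1+R},$$
which is nonpositive by (2). The process starts at 0 and is at least $N-gD$ at time $T$. Optional stopping gives $\mathbb EN\le gD$. ∎

**Proof of Lemma 3.** Take $\eta=0.8$ and make three changes to Algorithm 1.

1. If some node holds at least $2/3$ of the total weight, it is the pivot. Otherwise the pivot is drawn as before.
2. The pivot's sibling is neither compared with the pivot nor updated.
3. The pivot's children are compared with each other. The winner gets weight $1.1w_u$ and the loser gets $0.001w_u$.

Each pair is still read at most once. Let $z=w^*/1.8$ if the optimal node's sibling is in the queue, and $z=w^*$ otherwise. Put
$$Y=X/z,\qquad \Psi=\max(Y-0.02,\,0).$$
Assume $\epsilon\le0.01$.

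*Wrong steps.* A wrong step requires $Y\ge R>1/2$. If the pivot is drawn at random, the cancellation of Lemma 1 still holds with $A=0$ on sibling pairs, so $\mathbb EX^+\le1.101X$. If the pivot is forced, then $w_u\ge2X/3$ and
$$X^+\le1.101w_u+1.8(X-w_u)\le1.334X .$$

If the pivot is the optimal node's sibling, then $z/z^+=1/1.8$. Otherwise $z/z^+\le1/(1+\eta a)$, where $a$ is independent of the pivot and of $X^+$. This factor has mean $(1-\epsilon)/1.8+5\epsilon\le0.6$. Hence $\mathbb EY^+\le0.81Y$, and
$$\mathbb E\Psi^+\le0.81Y=\Psi+0.02-0.19Y\le\Psi-0.075 .$$

*Right steps.* Suppose first that no comparison in the step is erroneous. The old non-optimal nodes then have total weight at most $X$ if the pivot's sibling was in the queue, and at most $0.2X$ otherwise. In both cases $Y^+\le(Y+0.0018)/1.1$.

An error at an old node $v$ has probability $\epsilon$ and adds $1.6w_v$ to its new weight. An error between the children also has probability $\epsilon$, and $Y^+$ is always at most an absolute constant times $1+Y$. Thus
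$$Y^+\le(Y+0.0018)/1.1+\Delta,\qquad \Delta\ge0,\qquad \mathbb E\Delta\le C_2\epsilon(1+Y),$$
for an absolute constant $C_2$. Since $0.0218/1.1<0.02$, we obtain
$$\mathbb E\Psi^+\le\Psi/1.1+C_2\epsilon(1.02+\Psi)\le\Psi+2C_2\epsilon$$
whenever $C_2\epsilon\le1/11$.

The potential $\Psi$ starts at 0 and is nonnegative. Summing its expected increments up to time $T$ gives $0.075\,\mathbb EN\le2C_2\epsilon D$. ∎

## Appendix B: Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** We work with the hard instance. By conditioning on its random choices, we may assume that the search is deterministic.

*Blocks.* Extend the labels of $v_1,\dots,v_D$ to an infinite independent sequence with law $P$. Set $d_1=0$. Let $d_{i+1}-d_i$ be the exit time $\tau_b$ of the walk formed by the labels after position $d_i$. These block lengths are independent and identically distributed. If $d_{i+1}<D$, let $T_i$ be the number of steps after the creation of $v_{d_i}$, up to and including the creation of $v_{d_{i+1}}$. Otherwise put $T_i=0$. Then $T\ge\sum_iT_i$.

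Fix $i$ and $n\in I$, and write $x=x_n$. Condition on $d_i=d\le D/2$, on $v_0,\dots,v_d$, and on all observations through the creation of $v_d$. All other nodes in the queue are non-optimal. The optimal path below $v_d$ is uniform, and its labels are fresh. We count steps from this moment.

*A reference law.* Define a law $\Pr_0$ for future observations in which no node is optimal. Labels have law $Q$, newer nodes beat older ones with probability $1-\epsilon$, and sibling comparisons are fair, all independently.

For a descendant $v$ of $v_d$ at relative depth $k$, let $S(v)$ be the sum of $Z$ over the labels on the path from $v_d$ to $v$, excluding $v_d$. Given that $v$ is optimal, the observations through its creation have density $2^ke^{S(v)}\Lambda(v)$ with respect to $\Pr_0$. Here $2^ke^{S(v)}$ accounts for the labels, and $\Lambda(v)$ is the product of the following factors.

- A step that branches an ancestor of $v$ contributes $2(1-\epsilon)$ if the child leading to $v$ beats its sibling, and $2\epsilon$ otherwise.
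- Any other step contributes one factor for each of its two children. The factor is $(1-\epsilon)/\epsilon$ if the ancestor of $v$ in the queue beats that child, and $\epsilon/(1-\epsilon)$ otherwise.

All other observations have the same conditional law under both measures.

*Comparisons supply little evidence.* Let $\Lambda_t$ be the product of these factors over the first $t$ steps, computed for the true optimal path and held constant once the optimum is found. Condition on that path and all labels. The factor from a right step has mean $1+\beta^2$. Since $\epsilon\ge1/4$, the factor from a wrong step has mean
$$\Big(1+\frac{\beta^2}{\epsilon(1-\epsilon)}\Big)^2\le e^{11/K}.$$
So $\Lambda_te^{-11t/K}$ is a nonnegative supermartingale. Put $H=4e^{11n/K}$. The maximal inequality gives
$$\Pr\Big(\max_{t\le n}\Lambda_t>H\ \Big|\ \text{path, labels}\Big)\le\tfrac14. \tag{4}$$

*A path with bad labels is hard to find.* Call a descendant $v$ of $v_d$ *marked* if it has depth less than $D$, is created within $n$ steps, and satisfies $S(v)\le-x$ and $\Lambda(v)\le H$. This event is determined by the observations through the creation of $v$. A node at relative depth $k$ is optimal with probability $2^{-k}$, and $n$ steps create at most $2n$ nodes. Hence
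$$\Pr(\text{some optimal node is marked})\le\sum_v\mathbb E_0\big[e^{S(v)}\Lambda(v)\mathbf 1_{v\text{ marked}}\big]\le2nHe^{-x}. \tag{5}$$

With probability $q(x)$, the walk of block $i$ first leaves $(-x,0]$ at the bottom. This event depends only on the optimal labels. By (4), with probability at least $\frac34q(x)$ it occurs together with $\max_{t\le n}\Lambda_t\le H$. If, in addition, the block has length less than $D/2$ and $T_i\le n$, then some optimal node is marked. By (5),
$$\Pr(T_i>n)\ge\tfrac34q(x)-8ne^{11n/K-x}-\Pr(\tau_b\ge D/2).$$

*Summing.* Let $\Gamma$ be the sum in the statement of the lemma, which we may assume is positive. Summing over $n\in I$ shows that the conditional mean of $T_i$ is at least $\Gamma-o(1)$ as $D\to\infty$. The error term is uniform over searches and conditionings.

By Wald's identity, the expected number of indices $i$ with $d_i\le D/2$ is at least $D/(2\,\mathbb E\tau_b)$. Thus $\mathbb ET\ge(\Gamma-o(1))D/(2\,\mathbb E\tau_b)$. The worst case over optimal leaves is at least this average. ∎

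**Proof of Lemma 5.** Let $B=\max_y|Z(y)|$ and $\tau=\tau_x$. Then $-x-B\le S_\tau\le B$.

With probability $\epsilon_2$, the first increment is $Z(\textit{prune})\in(-x,-\ln2]$. Given this event, let $q'$ be the probability of leaving at the bottom, so that $q(x)\ge\epsilon_2q'$.

If $\mu>0$, then $e^{-\lambda S_k}$ is a martingale. Optional stopping from time 1 gives $2^\lambda\le1+q'e^{\lambda(x+B)}$, so $q(x)\ge ce^{-\lambda x}$. Wald's identity gives $\mu\,\mathbb E\tau=\mathbb ES_\tau\le B$.

If $\mu\le0$, then $-S_k$ is a submartingale. Optional stopping from time 1 gives $\ln2\le q'(x+B)$, so $q(x)\ge c/x$. For $\mu<0$, Wald's identity gives $|\mu|\,\mathbb E\tau\le(x+B)q(x)$. For $\mu=0$, the variance of $Z$ is positive, and Wald's second identity gives
$$\operatorname{Var}_P(Z)\,\mathbb E\tau=\mathbb ES_\tau^2\le B^2+(x+B)^2q(x)\le Cx^2q(x),$$
where the last step uses $q(x)\ge c/x$. ∎
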